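\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{as}{Assumption}
\def\Bc{{\cal B}}\def\Cc{{\cal C}}\def\Dc{{\cal D}}\def\Fc{{\cal F}}
\def\Gc{{\cal G}}\def\Ic{{\cal I}}\def\Kc{{\cal K}}\def\Lc{{\cal L}}
\def\Nc{{\cal N}}\def\Rc{{\cal R}}\def\Sc{{\cal S}}\def\BB{{\mathbb B}}
\def\tr{{\rm tr}}\def\diag{{\rm diag}}\def\MSE{{\rm MSE}}\def\mse{{\rm mse}}
\def\tht{\tilde\theta}
\newcommand{\app}[1]{\par\bigskip\noindent{\bf #1}\ \ \ }
\allowdisplaybreaks

\title{Prediction Error in the Transformed Fay-Herriot Model with Many Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean squared error (MSE) of the empirical best linear unbiased predictor in a Fay-Herriot model whose responses are transformed by a function with an unknown parameter.
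For $m$ areas and a fixed number of regressors, Sugasawa and Kubokawa (2015) stated an approximation of the MSE and a bootstrap estimator of it, each with error $O(m^{-3/2})$.
We allow the number of regressors to be proportional to $m$, without sparsity.
After correcting the estimating equation for leverage, we construct an MSE estimator that needs no resampling and has bias below any prescribed power of $1/m$.
When the hat matrix has bounded absolute row sums, closed forms with error $O(m^{-2})$ are also obtained.
For the dual power transformation, the bias bound is uniform up to and including the logarithm.
At the logarithm, we show that the earlier approximation misses a term of order $m^{-1}$ and that the earlier estimator has bias of exact order $m^{-1/2}$.
\end{abstract}

\section{Introduction}\label{sec:int}

The area-level model of Fay and Herriot (1979) is a basic tool of small area estimation.
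Its empirical best linear unbiased predictor (EBLUP) is normally reported with an estimate of the mean squared error (MSE), and this estimate is called second-order unbiased if its bias is $o(m^{-1})$ for $m$ areas.
See Prasad and Rao (1990), Datta and Lahiri (2000), and the recent review by Rao and Rao (2026).

Positive responses are usually transformed before the model is fitted.
Sugasawa and Kubokawa (2015), hereafter SK, estimate the transformation within a parametric family, chiefly the dual power family $(y^\lambda-y^{-\lambda})/(2\lambda)$ of Yang (2006).
Their Theorem 1 approximates the MSE up to $O(m^{-3/2})$, with two terms left as unevaluated expectations.
Their Theorem 2 gives a parametric bootstrap estimator with bias $O(m^{-3/2})$.
Sugasawa and Kubokawa (2017) treat prediction on the original scale, with bias $o(m^{-1})$.
General resampling methods are due to Jiang, Lahiri and Wan (2002), Hall and Maiti (2006) and Lahiri et al.\ (2007).
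These results concern a parameter of fixed dimension at a regular point.
There, faster rates through iteration are familiar (Hall and Martin, 1988), and we claim no novelty for a faster rate alone.
In growing dimension, Chatterjee, Lahiri and Li (2008) study prediction intervals without a transformation, and Klaassen, Kueck and Spindler (2017) estimate a transformation under sparsity.

This paper removes both restrictions, fixed dimension and regularity.
The number $p$ of regressors is comparable to $m$ when, for example, each small group of areas has its own intercept.
The regression means then cannot be estimated consistently, and the SK estimator of $\lambda$ is itself inconsistent.
Regularity fails at $\lambda=0$, the logarithm, because the dual power family is even in $\lambda$ and its score vanishes there.
We know of no earlier second-order unbiased MSE estimator for the transformed model in either situation.

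Section \ref{sec:model} describes the model.
In Section \ref{sec:est}, we give estimating equations that are exactly unbiased for every design.
Section \ref{sec:mse} contains the closed forms (Theorems \ref{thm:1} and \ref{thm:2}) and the main result, Theorem \ref{thm:3}, which estimates the MSE for general designs.
For bounded $p$, the predictor of SK is covered as it stands.
In Section \ref{sec:comp}, we quantify the failure of the earlier procedures in the two situations above.
The proofs are collected in the Appendix.

Several tools are borrowed.
Recentring a profile score goes back at least to McCullagh and Tibshirani (1990).
For equal leverages, our correction reduces to the factor $(m-p)/m$ on the log-Jacobian in the Bayesian analysis of Box and Cox (1964).
The identity of Stein (1981) was applied to small area MSEs by Rivest and Belmonte (2000).
Its repeated use is the method of Malliavin calculus, and our normal approximation follows Nourdin and Peccati (2009).
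Passing from $\lambda$ to $\lambda^2$ is the usual treatment of singular information (Rotnitzky et al., 2000).

\section{Transformed Fay-Herriot Models with Many Regressors}\label{sec:model}

Positive observations $y_1,\ldots,y_m$ follow the model
\begin{equation}\label{model}
h(y_j,\tau_0)=x_j^\top\beta+v_j+\varepsilon_j,\qquad v_j\sim\Nc(0,A_0),\quad \varepsilon_j\sim\Nc(0,D_j),
\end{equation}
with all $v_j,\varepsilon_j$ independent.
The $D_j$ are known, and $X=(x_1,\ldots,x_m)^\top$ has full column rank $p$, which may depend on $m$.
Estimates of $\theta=(A,\tau)^\top$ are sought in a fixed rectangle $\Theta=[\underline A,\overline A]\times[\underline\tau,\overline\tau]$.
The true value $\theta_0$ has $A_0\ge0$ and ranges over a compact subset $\Theta_0$ of the interior of $\Theta$.
Subscripts on $h$ denote partial derivatives, and $c,C$ denote positive constants.
All bounds in the paper are uniform over the areas, over $\Theta_0$, and over all $X,\beta,D_j$ that satisfy the assumptions with given constants.

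\begin{as}\label{as:1}{\rm
Put $h^0(w,\tau)=h(h^{-1}(w,\tau_0),\tau)$.
\begin{itemize}
\item[(A.1)] $h$ is infinitely differentiable, $h_y>0$, and $h(\cdot,\tau)$ maps $(0,\infty)$ onto $\mathbb R$.
\item[(A.2)] Each of $h^0$, $1/h^0_w$ and their partial derivatives is bounded in absolute value by $Ce^{C|w|}$ on $\mathbb R\times[\underline\tau,\overline\tau]$, where $C$ may depend on the derivative.
\end{itemize}}
\end{as}

This is more smoothness than SK assume, but it holds in their leading example.
We index the dual power family by $\tau=\lambda^2$ and continue it to $\tau<0$.
Fix a smooth positive function $\omega$ that equals $\sum_{k\ge0}x^k/(2k)!$ for $x\ge-1$ and is constant for $x\le-2$, and let
\begin{equation}\label{DP}
h(y,\tau)=\int_0^{\log y}\omega(\tau x^2)\,dx .
\end{equation}
Then $h(y,\lambda^2)=(y^\lambda-y^{-\lambda})/(2\lambda)$ and $h(y,0)=\log y$.
With this family we always take $\underline\tau<0\le\tau_0$, so the logarithm is an admissible true value.

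\begin{prp}\label{prp:1}
Assumption \ref{as:1} holds for the family $(\ref{DP})$.
\end{prp}

\section{Consistent Estimation of the Parameters}\label{sec:est}

\subsection{Estimating equations free of $\beta$}

Put $V_j=A+D_j$, $V=\diag(V_j)$ and
$$
H=X(X^\top V^{-1}X)^{-1}X^\top V^{-1},\qquad P=V^{-1}(I-H).
$$
Let $z,\psi,\xi$ be the vectors with entries $z_j=h(y_j,\tau)$, $\psi_j=h_\tau(y_j,\tau)$ and $\xi_j=h_{y\tau}(y_j,\tau)/h_y(y_j,\tau)$.
For a matrix $R=R(A)$, define $S=(S_1,S_2)^\top$ by
\begin{equation}\label{S}
mS_1=\tfrac12\{z^\top Rz-\tr(RV)\}+q_1,\qquad
mS_2=\sum_{j=1}^m(1-H_{jj})\xi_j-\psi^\top Pz+q_2 .
\end{equation}
Our proposal is $q_1=q_2=0$.
The choices $R=P^2$, $R=P$ and $R=I-X(X^\top X)^{-1}X^\top$ give the restricted maximum likelihood (REML), Fay-Herriot and Prasad-Rao equations for $A$.
To include the procedures of SK, we also allow either or both of
\begin{equation}\label{q}
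q_1=-\tfrac12\tr(V^{-1}H),\qquad q_2=\sum_jH_{jj}\xi_j .
\end{equation}
The first turns REML into maximum likelihood (ML).
The second turns $mS_2$ into the likelihood score for the transformation parameter, which is what SK use.

\begin{as}\label{as:2}{\rm
The design and the equations satisfy:
\begin{itemize}
\item[(A.3)] $c\le D_j\le C$, $\underline A+D_j\ge c$ and $|x_j^\top\beta|\le C$ for all $j$.
\item[(A.4)] $R$ is symmetric, $RX=0$, and $R$ and each of its derivatives have bounded operator norm on $[\underline A,\overline A]$.
The choices (\ref{q}) are used only if $p$ is bounded.
\end{itemize}}
\end{as}

\begin{lem}\label{lem:1}
Suppose Assumptions \ref{as:1} and \ref{as:2} hold and $q_1=q_2=0$.
Write $\dot S=\partial S/\partial\theta^\top$.
At $\theta_0$ we have $E[S]=0$.
With $\alpha_j=E[\xi_j]$, the matrices $J=-E[\dot S]$ and $\Sigma=m\,{\rm Cov}(S)$ are
\begin{align*}
J&=\frac1m\begin{pmatrix}\frac12\tr R&-\sum_jV_jR_{jj}\alpha_j\\[2pt]
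-\sum_jP_{jj}\alpha_j&E[\psi^\top P\psi]+\sum_jV_jP_{jj}E[\xi_j^2]\end{pmatrix},\\
\Sigma&=\frac1m\begin{pmatrix}\frac12\tr(RVRV)&-\sum_jV_jR_{jj}\alpha_j\\[2pt]
-\sum_jV_jR_{jj}\alpha_j&E[\psi^\top P\psi]+\sum_{j,k}V_jV_kP_{jk}^2E[\xi_j\xi_k]\end{pmatrix}.
\end{align*}
\end{lem}

The same formulas define $J$ and $\Sigma$ when (\ref{q}) is used.
We put $\Omega=J^{-1}\Sigma J^{-\top}$.

\subsection{Estimation of $A$ and $\tau$}

The equations must identify $\theta$ locally, and a rule is needed for choosing among their roots.
Call a quantity \emph{negligible} if it is $O(m^{-K})$ for every $K$, and an event negligible if its probability is.

\begin{as}\label{as:3}{\rm
The parameter is identified in the following sense:
\begin{itemize}
\item[(A.5)] $J_{11}\ge c$ and $|\det J|\ge c$.
\item[(A.6)] There is a pilot estimator $\check\theta$ such that $\{|\check\theta-\theta_0|>\epsilon\}$ is negligible for each fixed $\epsilon>0$.
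\end{itemize}}
\end{as}

Let $\tht=(\tilde A,T)^\top$ be the root of $S=0$ in $\Theta$ nearest to $\check\theta$, or a fixed point of $\Theta$ if there is no root.
The pilot plays no other role and needs no rate.

\begin{lem}\label{lem:2}
Under Assumptions \ref{as:1}--\ref{as:3}, $E|\tht-\theta_0|^2=O(m^{-1})$.
\end{lem}

\begin{prp}\label{prp:2}
Consider the family $(\ref{DP})$ under {\rm (A.3)}, with $p\le(1-\nu)m$ for a fixed $\nu>0$.
\begin{itemize}
\item[\rm(i)] A pilot satisfying {\rm (A.6)} exists.
If $p=o(m)$, the ML estimator over $\Theta\cap\{\tau\ge0\}$ is one.
\item[\rm(ii)] There is a constant $c_0>0$ such that $R=P^2$ satisfies {\rm (A.4)} and {\rm (A.5)} whenever $p\max_{j,k}|D_j-D_k|\le c_0m$.
\item[\rm(iii)] If $H_{jj}\le\frac12-\nu$ for all $j$ and $A$, the system $\sum_kP_{jk}^2r_k=P_{jj}/V_j$, $j=1,\ldots,m$, has a unique solution, and $R=P\,\diag(r)P$ satisfies {\rm (A.4)} and {\rm (A.5)}.
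\end{itemize}
\end{prp}

Thus REML covers every design with $p/m$ below a positive constant, and every design with $p\le(1-\nu)m$ if the $D_j$ are equal.
The linear system in (iii) is of the type used by Rao (1970) and Cattaneo, Jansson and Newey (2018).

\section{EBLUP and Its Prediction Error}\label{sec:mse}

\subsection{EBLUP}

Fix an area $i$ with target $\eta_i=x_i^\top\beta+v_i$, and let $W=I-\diag(D_j)P$.
For known $\theta$, the best linear unbiased predictor and its MSE are
$$
t(\theta)=(Wz)_i,\qquad g(A)=D_i-D_i^2P_{ii}.
$$
In the customary notation, $g=g_{1i}+g_{2i}$.
The EBLUP is $\tilde\eta_i=t(\tht)$.

For the family (\ref{DP}), one may insist on a real value of $\lambda$, that is, on $\tau\ge0$.
Let $A^\circ$ be the root of $S_1(A,0)=0$ in $[\underline A,\overline A]$ nearest to $\tilde A$, or $\tilde A$ if there is none.
The constrained EBLUP is
$$
\hat\eta_i=t(\tht)\quad\text{if }T\ge0,\qquad \hat\eta_i=t(A^\circ,0)\quad\text{if }T<0 .
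$$
Statements about $\hat\eta_i$ presume $\underline\tau<0\le\tau_0$.
With $q_2$ from (\ref{q}), the equation of SK for $\lambda$ is $2\lambda S_2=0$.
It is solved by $\hat\lambda=\sqrt{T\vee0}$, and $\hat\eta_i$ is then their predictor.
In the ML case, this solution maximizes the likelihood outside a negligible event (Appendix A.4).
Like SK, we do not truncate the estimate of $A$ at zero.
Truncation would matter only on a negligible event if $A_0\ge c$.

Our formulas use the following operators on functions $F(y,\theta)$.
Put
$$
b_0=D_i(H_{1i},\ldots,H_{mi})^\top,\qquad b_1=\tfrac12VRz,\qquad b_2=-VP\psi,
$$
and let $\partial_j=h_y(y_j,\tau)^{-1}\partial/\partial y_j$.
The indices $a,b,a_1,a_2,\ldots$ take the values $1,2$ and are summed when repeated.
Define
$$
\Cc=\sum_jb_{0j}\partial_j,\qquad \Dc_a=\sum_jb_{aj}\partial_j,\qquad
\Lc_aF=\Dc_aF+q_aF,\qquad \nabla_a=(\dot S^{-1})_{ba}\frac{\partial}{\partial\theta_b},
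$$
$$
\Bc F=-\Lc_a\nabla_aF+\tfrac12(\Dc_aS_b)\nabla_a\nabla_bF,\qquad
Q=(\Dc_aS_b)(\nabla_at)(\nabla_bt).
$$
None of these involves $\beta$.
We write $\tilde F$ or $(F)^\sim$ for the statistic $F(y,\tht(y))$.
Derivatives of $\tht$ and $A^\circ$ with respect to $y$ are those obtained by implicit differentiation of their equations.
As a safeguard against a singular $\dot S$, let $\langle F\rangle$ equal $F$ if $F$ is defined and $|F|\le m$, and zero otherwise.

\subsection{Approximation of the prediction error}

The closed forms require a condition on the design.
The bias bounds of Theorem \ref{thm:3} do not.

\begin{as}\label{as:4}{\rm
The absolute row sums of $P$, of $R$ and of each derivative of $R$ are bounded on $[\underline A,\overline A]$.}
\end{as}

For the three classical choices of $R$, this holds under the usual condition $\max_jx_j^\top(X^\top X)^{-1}x_j=O(m^{-1})$, which gives $\max_{j,k}|H_{jk}|=O(m^{-1})$.
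It also holds for any number of intercepts of disjoint groups together with a fixed number of bounded covariates $X_1$, provided their within-group scatter matrix is at least $cmI$.
Indeed, if $H_0$ takes weighted group means and $X_2=(I-H_0)X_1$, then $H-H_0=X_2(X_2^\top V^{-1}X_2)^{-1}X_2^\top V^{-1}$ has entries $O(m^{-1})$.

Let $\dot t=\partial t/\partial\theta=(D_i(P^2z)_i,(W\psi)_i)^\top$.
At $\theta_0$, the matrix $\Gamma=E[\dot t\dot t^\top]$ has entries
\begin{gather*}
\Gamma_{11}=D_i^2(P^3)_{ii},\qquad \Gamma_{12}=D_i\sum_j(P^2)_{ij}W_{ij}V_j\alpha_j,\\
\Gamma_{22}=\Bigl(\sum_jW_{ij}E[\psi_j]\Bigr)^2+\sum_jW_{ij}^2{\rm Var}(\psi_j).
\end{gather*}
For the effect of the constraint, put $\iota=(0,1)^\top$, $u=(-J_{12}/J_{11},1)^\top$ and
$$
\sigma^2=\Omega_{22},\quad \delta=\frac{\sqrt m\,\tau_0}{\sigma},\quad
\gamma=D_i\sum_jH_{ji}W_{ij}\alpha_j,\quad M_k(\delta)=E[(N-\delta)^k1\{N>\delta\}],
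$$
where $N$ is standard normal.

\begin{thm}\label{thm:1}
Under Assumptions \ref{as:1}--\ref{as:4}, with all quantities evaluated at $\theta_0$,
\begin{equation}\label{main1}
\MSE(\tilde\eta_i)=g+m^{-1}\{\tr(\Omega\Gamma)+\Lambda\}+O(m^{-2}),
\end{equation}
where $\Lambda=2E\langle\Cc\Bc t\rangle=O(\max_j|H_{ji}|+m^{-1})$.
Moreover,
\begin{align}
\MSE(\hat\eta_i)-\MSE(\tilde\eta_i)
={}&\frac{2\sigma\gamma M_1(\delta)}{\sqrt m}
+\frac{\sigma^2M_2(\delta)\,u^\top\Gamma u-2M_0(\delta)\,u^\top\Gamma\Omega\iota}{m}\notag\\
&+O(m^{-3/2}+m^{-1}H_{ii}^{1/2}).\label{main2}
\end{align}
The left side of $(\ref{main2})$ is negligible if $\tau_0\ge m^{-1/2+c}$.
\end{thm}

If $\max_{j,k}|H_{jk}|=O(m^{-1})$, the terms in $\Lambda$ and $\gamma$ fall into the remainders.
Then $m^{-1}\tr(\Omega\Gamma)$ replaces $g_{3i}+g_{4i}+g_{5i}$ of SK, and it requires only one-dimensional normal integrals.
If $H_{ii}$ does not tend to zero, (\ref{main2}) determines only its first term.

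\subsection{Bias-corrected estimators of the prediction error}

The coefficients in Theorem \ref{thm:1} depend nonlinearly on the means $x_j^\top\beta$.
Since these need not be consistently estimable, we use the operators above in place of a plug-in rule.

\begin{thm}\label{thm:2}
Under Assumptions \ref{as:1}--\ref{as:4}, the estimator
$$
g(\tilde A)+m^{-1}\bigl\langle(Q+2\Cc\Bc t-\Bc g)^\sim\bigr\rangle
$$
of $\MSE(\tilde\eta_i)$ has bias $O(m^{-2})$ and variance $O(m^{-1})$.
\end{thm}

Without Assumption \ref{as:4}, the available bound on $\Gamma_{22}$ is only $O(m)$, and a correction step is only guaranteed to gain a factor of about $m^{-1/2}$.
The step can, however, be repeated.
Fix an integer $n\ge2$, and define
\begin{gather*}
\Kc F=\sum_{l=1}^n\frac1{l!}\,\Lc_{a_1}\bigl\{S_{a_2}\cdots S_{a_l}\,(\nabla_{a_1}\cdots\nabla_{a_l}F)^\sim\bigr\},\\
U=g+(\tilde t-t)^2+2\Cc(\tilde t-t),\qquad
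\mse_n(\tilde\eta_i)=\Bigl\langle\sum_{k=0}^{n-1}m^{-k}(\Kc^kU)^\sim\Bigr\rangle .
\end{gather*}
This is a finite expression in derivatives of $S$, $t$, $g$ and the coefficients of the operators, evaluated at $(y,\tht)$.

The constrained predictor is $\hat\eta_i=\tilde\eta_i+(T\wedge0)\rho$ with $\rho=\{t(A^\circ,0)-\tilde t\}/T$, so it has a kink.
Choose a smooth function $f_0$ with
$$
f_0(x)=x\wedge0\ \ (|x|\ge1),\qquad \int x^l\{f_0(x)-x\wedge0\}\,dx=0\ \ (0\le l<n).
$$
Such a function is obtained from any smooth interpolant by adding a polynomial times a bump function.
Put $f(x)=m^{-3/4}f_0(m^{3/4}x)$, read $f(T)\rho$ as zero for $T\ge m^{-3/4}$, and define
\begin{gather*}
U^*=2f(T)\rho\,(\tilde t-t)+2\Cc\{f(T)\rho\},\\
\mse_n(\hat\eta_i)=\mse_n(\tilde\eta_i)+(\hat\eta_i-\tilde\eta_i)^2
+\Bigl\langle\sum_{k=0}^{n-1}m^{-k}(\Kc^kU^*)^\sim\Bigr\rangle .
\end{gather*}
The smoothing enters the MSE estimator only, and the predictor is unchanged.

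\begin{thm}\label{thm:3}
Under Assumptions \ref{as:1}--\ref{as:3}, for every $n\ge2$ and $\epsilon>0$,
\begin{align*}
E[\mse_n(\tilde\eta_i)]&=\MSE(\tilde\eta_i)+O(m^{-(n-1)/2+\epsilon}),\\
E[\mse_n(\hat\eta_i)]&=\MSE(\hat\eta_i)+O(m^{-(n-1)/4+\epsilon}).
\end{align*}
The variance of $\mse_n(\tilde\eta_i)$ is $O(m^{-1+\epsilon})$.
The same holds for $\mse_n(\hat\eta_i)$ if Assumption \ref{as:4} holds or if $\tau_0\ge m^{-1/2+c}$.
\end{thm}

The choices $n=5$ and $n=8$, respectively, already give bias $o(m^{-3/2})$.
For the dual power family, this holds on all the designs of Proposition \ref{prp:2} and uniformly over $0\le\lambda\le C$.
The results are asymptotic, and we have not studied finite samples.

\section{Comparison with the Earlier Procedures}\label{sec:comp}

We now show that both the leverage correction and the treatment of the boundary are needed.
Estimates are confined to $\Theta$ throughout.

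\begin{prp}\label{prp:3}
Consider the dual power family under {\rm (A.3)}, with the equation of SK for $\lambda$.
\begin{itemize}
\item[\rm(i)] Let $\lambda_0>0$ be fixed and $p/\sqrt m\to\infty$.
With probability tending to one, every solution $(A,\lambda)$ of that equation is at distance at least $cp/m$ from $(A_0,\lambda_0)$.
\item[\rm(ii)] Let $p=1$, $x_j=1$, $\beta=0$, $D_j=D$, $A_0>0$ and $\lambda_0=0$.
Use ML or REML for $A$, and take $\hat\lambda=\sqrt{T\vee0}$.
Then $\MSE(\hat\eta_i)$ exceeds the MSE of the EBLUP with known $\lambda$ by
$$
\frac{12D^2+12A_0D+5A_0^2}{16(A_0+D)\,m}+o(m^{-1}),
$$
and the bootstrap MSE estimator of SK has bias
$$
(\sqrt2-1)\sqrt{\frac{3}{8\pi}}\;\frac{D^2}{(A_0+D)\sqrt m}+o(m^{-1/2}).
$$
\end{itemize}
\end{prp}

Part (i) lies outside the setting of SK, but part (ii) satisfies their stated assumptions.
There the derivative of the transformation with respect to $\lambda$ is zero, so their $g_{4i}$ and $g_{5i}$ vanish.
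Their Theorems 1 and 2 would make both displayed quantities $O(m^{-3/2})$.
Those theorems therefore do not hold at the logarithm.

\bigskip
\centerline{\bf\large Appendix}
\medskip

We take $m$ large and use the independent normal coordinates $w_j=h(y_j,\tau_0)$.
Write $e=w-X\beta$, $d_j=\partial/\partial w_j$, and $d$ for the total derivative in $w$.
Then $\partial_j=d_j/h^0_w(w_j,\tau)$, which is $d_j$ at $\theta_0$.
In expectations and norms, a function of $\theta$ is evaluated at $\theta_0$ unless stated otherwise.
We write $F=O_*(a_m)$ if the $L^r$ norm $\|F\|_r$ is $O(a_m)$ for every finite $r$.
We write $F\prec a_m$ if $F=O_*(m^\epsilon a_m)$ for every $\epsilon>0$.
For instance, $\exp(C\max_j|w_j|)\prec1$.

Four standard Gaussian formulas are used.
For a vector field $b$, let $\Ic(b)=b^\top V^{-1}e-\sum_jd_jb_j$.
For locally Lipschitz functions and fields which, with their derivatives, have finite moments,
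\begin{gather}
E[G\,\Ic(b)]=E\Bigl[\sum_jb_jd_jG\Bigr],\qquad
E[\Ic(b)\Ic(b^*)]=E[b^\top V^{-1}b^*+\tr(db\,db^*)],\label{stein}\\
\|F-EF\|_r\le C_r\bigl\|\,|dF|\,\bigr\|_r,\qquad
|{\rm Cov}(F,G)|\le C\sum_j\|d_jF\|_2\|d_jG\|_2 .\label{poin}
\end{gather}
See Stein (1981) and Bellec and Zhang (2021) for (\ref{stein}), and Pisier (1986) and Houdr\'e, P\'erez-Abreu and Surgailis (1998) for (\ref{poin}).

\app{A.1 \ Proof of Proposition \ref{prp:1}}
Termwise differentiation gives $0\le\omega^{(l)}(x)\le\cosh\sqrt x$ for $x\ge0$.
Each derivative is bounded for $x\le0$, and $\inf\omega>0$.
As a function of $(\log y,\tau)$, $h$ therefore has derivative at least $c$ in its first argument, and all its partial derivatives are bounded by $Ce^{C|\log y|}$.
This gives (A.1) and $|\log y|\le|w|/c$ for $w=h(y,\tau_0)$.
The derivatives of $\log y$ with respect to $w$ are polynomials in those partial derivatives and $1/\omega$.
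The chain rule gives (A.2).
\hfill$\Box$

\app{A.2 \ Proof of Lemma \ref{lem:1}}
Since $RX=PX=0$ and $V_jP_{jj}=1-H_{jj}$, at $\theta_0$ we have
\begin{equation}\label{div}
mS_a=\Ic(b_a)+q_a .
\end{equation}
For $q_1=q_2=0$, the first formula in (\ref{stein}) gives $E[S]=0$ and $\Sigma_{ab}=E[\Dc_aS_b]$.
It also gives, for every matrix $M$ with $MX=0$,
\begin{equation}\label{one}
E[\varphi(w_j)(Mw)_j]=V_jM_{jj}E[\varphi'(w_j)].
\end{equation}
The entries of $\Sigma$ follow from (\ref{one}), the second formula in (\ref{stein}), and $RVP=R$.
The entries of $J$ follow by differentiating (\ref{S}) and applying (\ref{one}), using $\partial P/\partial A=-P^2$ and $\partial\xi_j/\partial\tau=\partial_jh_{\tau\tau}(y_j,\tau)-\xi_j^2$.
\hfill$\Box$

\app{A.3 \ Proof of Lemma \ref{lem:2}}
The matrices $\partial_A^lP=(-1)^ll!P^{l+1}$ and $\partial_A^lH=(-1)^ll!HP^l$ have bounded operator norm.
The second has rank at most $p$, so its diagonal has absolute sum $O(p)$.
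By (A.2), on $\Theta$,
$$
|\partial_\theta^lS|\le \frac Cm\sum_je^{C|w_j|},\qquad
|d\,\partial_\theta^lS|\le Cm^{-1/2}\exp(C\max_j|w_j|).
$$
Hence $s(\theta)=E[S(\theta)]$ has bounded derivatives, with $s(\theta_0)=O(m^{-1})$ and $\dot s(\theta_0)=-J+O(m^{-1})$.
From (\ref{poin}) and the inequality $\sup_\Theta|F|\le C\sum_{l\le2}\int_\Theta|\partial_\theta^lF|$,
\begin{equation}\label{conc}
\sup_\Theta\bigl(|S-s|+\|\dot S-\dot s\|\bigr)\prec m^{-1/2}.
\end{equation}

For later use we show that, at $\theta_0$,
\begin{equation}\label{conc2}
\Dc_aS_b-\Sigma_{ab}\prec m^{-1/2},\qquad \Cc S_b\prec m^{-1}.
\end{equation}
The contributions of $q_b$ are of these orders, so suppose $q_b=0$.
The Hessian in $w$ of $mS_1$ is $R$, and that of $mS_2$ is
$$
\diag\{(1-H_{jj})d_j^2\xi_j-(Pe)_jd_j\xi_j\}-\diag(\xi)P-P\,\diag(\xi).
$$
The $(Pe)_j$ are centred normal variables with bounded variances, so both Hessians have operator norm $\prec1$.
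Also $|b_a|\prec m^{1/2}$, $\|db_a\|\prec1$, $|b_0|\le C$ and $|dS_b|\prec m^{-1/2}$.
Thus $|d\,\Dc_aS_b|\prec m^{-1/2}$ and $|d\,\Cc S_b|\prec m^{-1}$.
Finally $E[\Cc S_b]=0$, because $E[S_b]=0$ for every $\beta$ and $b_0$ lies in the column space of $X$.
Now (\ref{poin}) gives (\ref{conc2}).

Define
$$
\Xi=\frac{\max_j|w_j|}{(\log m)^{2/3}}
+m^{1/4}\Bigl\{\sup_\Theta\bigl(|S-s|+\|\dot S-\dot s\|\bigr)+\max_{a,b}|\Dc_aS_b(\theta_0)-\Sigma_{ab}|\Bigr\},
$$
and let $\Gc$ be the open set $\{\Xi<3\}$.
The event $\{\Xi\ge1\}$ is negligible.
By (A.5), some constant $c_1>0$ bounds $J_{11}$ and the singular values of $J$ from below.
Choose a closed disc $\BB\subset\Theta$ about $\theta_0$, of small fixed radius, so that
\begin{equation}\label{jac}
\|\dot S+J\|\le c_1/2\quad\text{on }\Gc\times\BB .
\end{equation}
On $\Gc$ we have $S(\theta_0)=O(m^{-1/4})$, so $\theta\mapsto\theta+J^{-1}S(\theta)$ maps $\BB$ into itself with Lipschitz constant $1/2$.
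Hence $S$ has exactly one zero in $\BB$.
It lies within $C|S(\theta_0)|$ of $\theta_0$ and is smooth in $w$.
By (A.6), it equals $\tht$ outside a negligible event.
The lemma follows from $E|S|^2=O(m^{-1})$, and we also obtain $\tht-\theta_0\prec m^{-1/2}$.
\hfill$\Box$

\app{A.4 \ Proof of Proposition \ref{prp:2}}
(i) Put $L=\max_j|\log y_j|$, so that $h(e^L,\tau_0)=\max_j|w_j|$.
Let $\check\tau$ minimize $|\log\{h(e^L,\tau)/\sqrt{\log m}\}|$ over $[0,\overline\tau]$.
For each $K$, normal tail bounds and independence give $c\le\max_j|w_j|/\sqrt{\log m}\le C_K$ with probability $1-O(m^{-K})$.
On this event, $L\to\infty$ uniformly and $\log h(e^L,\check\tau)-\log h(e^L,\tau_0)$ is bounded.
By the product formula for $\sinh$,
$$
\frac{\partial}{\partial\tau}\log h(e^L,\tau)=\sum_{k\ge1}\frac1{\tau+\pi^2k^2/L^2},
$$
which tends to infinity uniformly on $[0,\overline\tau]$.
So $\check\tau-\tau_0\to0$ uniformly on the event.
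Let $\check A$ be the Prasad-Rao estimator computed at $\check\tau$.
It differs from the one computed at $\tau_0$ by at most $C|\check\tau-\tau_0|\,m^{-1}\sum_je^{C|w_j|}$, and this average is bounded outside a negligible event.
The estimator computed at $\tau_0$ has error $\prec m^{-1/2}$ by (\ref{conc}).
This proves (A.6).

For ML, consider the profile log-likelihood
$$
\ell(\theta)=-\tfrac12\sum_j\log V_j-\tfrac12z^\top Pz+\sum_j\log h^0_w(w_j,\tau).
$$
As in (\ref{conc}), $m^{-1}\sup_\Theta|\ell(\theta)-E\ell(\theta)|\prec m^{-1/2}$.
At any $\theta$ we have $E[z^\top Pz]\ge\sum_j{\rm Var}(z_j)/V_j-Cp$, and at $\theta_0$ this mean is $m-p$.
Hence $E\ell(\theta_0)-E\ell(\theta)\ge\sum_j{\rm KL}_j-Cp$.
Here ${\rm KL}_j$ is the Kullback-Leibler divergence from the law of $y_j$ to the law under which $h(y_j,\tau)\sim\Nc(E[h(y_j,\tau)],A+D_j)$.
It is continuous in $(\theta,\theta_0,x_j^\top\beta,D_j)$.
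It is positive for $\theta\ne\theta_0$, since distinct dual power transformations are not affine functions of one another.
By compactness it is bounded below on $|\theta-\theta_0|\ge\epsilon$, which gives (A.6) when $p=o(m)$.

(ii) We have ${\rm Var}(\psi_j)\ge{\rm Cov}(\psi_j,w_j)^2/V_j=V_j\alpha_j^2$.
Also $\xi_j=\log y_j\,\tanh(\lambda_0\log y_j)/(2\lambda_0)$, read as $(\log y_j)^2/2$ at $\lambda_0=0$.
By compactness, $\alpha_j\ge c$ and ${\rm Var}(\xi_j)\ge c$.
As $P$ is nonnegative definite,
$$
mJ_{22}\ge2\sum_jV_jP_{jj}\alpha_j^2+c(m-p).
$$
Let $J^*$ be the matrix obtained from $J$ by replacing each $R_{jj}$ with $P_{jj}/V_j$.
Then $J^*_{11}\ge c\nu$, and the Cauchy-Schwarz inequality gives $\det J^*\ge c\nu^2$.
The matrix $\Pi=V^{1/2}PV^{1/2}$ is an orthogonal projection with $\Pi_{jj}=1-H_{jj}$, so $\sum_{j\ne k}\Pi_{jk}^2\le p$.
Therefore
$$
\sum_j|V_j(P^2)_{jj}-P_{jj}|=\sum_j\Bigl|\sum_k\Pi_{jk}^2(V_k^{-1}-V_j^{-1})\Bigr|\le Cp\max_{j,k}|D_j-D_k| .
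$$
For $R=P^2$ we get $\|J-J^*\|\le Cc_0$, and (A.5) follows for small $c_0$.
Condition (A.4) follows from the formula for $\partial_A^lP$.

(iii) The system reads $\sum_k\Pi_{jk}^2(r_k/V_k)=P_{jj}$.
Its matrix is diagonally dominant with margin $\Pi_{jj}(2\Pi_{jj}-1)\ge\nu$, so its inverse has absolute row sums at most $1/\nu$.
Its derivatives in $A$ have bounded absolute row sums by the Cauchy-Schwarz inequality.
Thus the $r_k$ and their derivatives are bounded, which gives (A.4).
Since $J=J^*$, (A.5) holds.
\hfill$\Box$

\medskip
When $p$ is bounded, $R=P^2$ and both choices (\ref{q}) are made, $mS$ is the gradient of $\ell$.
By (\ref{jac}) and $\det J>0$, $\ell$ is strictly concave on $\BB$.
So, outside a negligible event, the ML estimator is $\tht$ if $T\ge0$ and $(A^\circ,0)$ otherwise, as stated in Section \ref{sec:mse}.

\app{A.5 \ Auxiliary lemmas}
From now on, Assumptions \ref{as:1}--\ref{as:3} hold, $\tht$ denotes the smooth zero of $S$ on $\Gc$, and expectations are restricted to $\Gc$.
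This changes the quantities in the theorems by negligible amounts, because $\sup_\Theta|t|\prec m^{1/2}$ and $|\langle F\rangle|\le m$.
Negligible errors are omitted from the formulas.

Let $\eta_i^B=E[\eta_i\mid y]=w_i-D_ie_i/V_i$ and $\zeta=t(\theta_0)-\eta_i^B$.
Then $\zeta=\Ic(b_0)$ is centred normal with variance $D_i^2H_{ii}/V_i$.
Since $Rb_0=Pb_0=0$, we have $\Dc_a\zeta=0$ at $\theta_0$.
For any predictor $\eta^\dagger$,
\begin{equation}\label{dec}
\MSE(\eta^\dagger)=g(A_0)+E[(\eta^\dagger-\eta_i^B)^2-\zeta^2].
\end{equation}

Suppose $G$ is locally Lipschitz on $\Gc$, and the $L^4$ norms of $G$ and $|dG|$ are bounded by a power of $m$.
Then
\begin{equation}\label{ibp}
E[S_aG]=m^{-1}E[\Lc_aG],\qquad E[\zeta G]=E[\Cc G].
\end{equation}
To see this, apply (\ref{stein}) and (\ref{div}) to $\chi G$, where $\chi=1\wedge(2-\Xi)_+$.
The cutoff $\chi$ has compact support in $\Gc$ and Lipschitz constant at most a power of $m$.
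The terms containing $1-\chi$ or $d\chi$ are supported on $\{\Xi\ge1\}$ and so are negligible.

We use three classes of smooth functions on $\Gc\times\BB$.
Vectors carry the Euclidean norm, and matrices and multilinear maps carry the operator norm.
\begin{itemize}
\item $F\in\Rc$ if $\sup_{\Gc\times\BB}\|d^k\partial_\theta^lF\|=O(m^\epsilon)$ for all $k,l\ge0$ and $\epsilon>0$.
\item $F\in\Fc$ if $F\in\Rc$ and this bound improves to $O(m^{-1/2+\epsilon})$ for $k\ge1$.
\item A scalar $F$ is in $\Sc$ if $\sum_{j_1,\ldots,j_k}\bigl\|\sup_\BB|d_{j_1}\cdots d_{j_k}\partial_\theta^lF|\,\bigr\|_r=O(1)$ for all $k,l\ge0$ and $r\ge1$.
For vectors this is meant entrywise and uniformly.
\end{itemize}
Note that $\Fc\subset\Rc\subset m^{1/2}\Fc$.

\begin{lem}\label{lem:3}
{\rm(i)} Each class is closed under sums, products, $\partial/\partial\theta$, reciprocals of scalars bounded away from zero, integration over an auxiliary variable in $[0,1]$, and substitution of a $\BB$-valued member for $\theta$.

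{\rm(ii)} The functions $S$, $g$, $\tht$ and $m^{-1/2}t$ are in $\Fc$.
The maps $\nabla_a$ and $F\mapsto\tilde F$ preserve $\Rc$ and $\Fc$.
The maps $\Dc_a$, $\Lc_a$ and $m^{1/2}\Cc$ send $\Fc$ into $\Rc$.

{\rm(iii)} Under Assumption \ref{as:4}, $S$, $g$, $\tht$, $t$ and $m\,\Cc T$ are in $\Sc$, and $\nabla_a$, $\Dc_a$, $\Lc_a$, $\Cc$ and $F\mapsto\tilde F$ preserve $\Sc$.
At $\theta_0$, each entry $F$ of $S$, $\dot S$ and $(\Dc_aS_b)$ satisfies $d_jF=O_*(m^{-1})$ and $F-EF=O_*(m^{-1/2})$, even without restriction to $\Gc$.
Their means are $0$, $-J$ and $\Sigma$ up to $O(m^{-1})$.
\end{lem}

\begin{proof}
(i) By the Leibniz and chain rules, each derivative of the new function is a sum of boundedly many products of derivatives of the old ones.
In each product, every differentiation in $w$ falls on exactly one factor.
This settles $\Rc$.
For $\Fc$ and $k\ge1$, at least one factor is differentiated in $w$.
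For $\Sc$, H\"older's inequality makes the sum over $j_1,\ldots,j_k$ factorize.
Applying the same argument inductively to
\begin{equation}\label{imp}
d_j\tht=-(\dot S^{-1}d_jS)^\sim
\end{equation}
and using (\ref{jac}) shows that $\tht$ belongs to each class that contains $S$.

(ii) On $\Gc$, $e^{C|w_j|}=O(m^\epsilon)$.
The $j$th entries of $z,\psi,\xi$ depend on $w$ through $w_j$ only, and the entrywise product of unit vectors has norm at most one.
Hence $m^{-1/2}z$, $m^{-1/2}\psi$ and $m^{-1/2}\xi$ are in $\Fc$, and $\diag(1/h^0_w(w_j,\tau))\in\Rc$.
The matrices $V,P,H,R$ are in $\Fc$, and $q_a\in\Rc$ by the first lines of A.3.
So $S,g,m^{-1/2}t\in\Fc$, and therefore $\tht,\dot S^{-1}\in\Fc$.
In the coordinates $w$, the coefficient vectors of $\Dc_a$ and $m^{1/2}\Cc$ lie in $m^{1/2}\Rc$, while $dF\in m^{-1/2}\Rc$ for $F\in\Fc$.
This gives the mapping properties.

(iii) The functions $z_j,\psi_j,\xi_j$ and $1/h^0_w(w_j,\tau)$ are in $\Sc$, even with $\Gc$ replaced by $\mathbb R^m$.
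Bounding a supremum over $A$ by an endpoint value plus the integral of the derivative gives $\sum_k\sup_A|\partial_A^lP_{jk}|\le C_l$.
The same holds for the rows of $R$, for the columns of $H=I-VP$, and, when $p$ is bounded, for the diagonal of $H$.
Hence $b_{aj}$, $t$, $g$, $q_a$, $S_a$ and, by differentiating (\ref{S}), $m\,d_jS_a$ are in $\Sc$.
An operator $\sum_jB_jd_j$ with $B_j\in\Sc$ uniformly preserves $\Sc$, because the sum over $j$ is absorbed by the next derivative norm.
Then (\ref{imp}) gives $m\,d_jT\in\Sc$, and so $m\,\Cc T\in\Sc$.

The bound on $d_jF$ is now clear for $S$ and $\dot S$.
At $\theta_0$,
$$
d_j\Dc_aS_b=\Dc_a(d_jS_b)+\sum_k(d_jb_{ak})\,d_kS_b .
$$
Since $d_jb_{1k}=V_kR_{kj}/2$ and $d_jb_{2k}=-V_kP_{kj}\xi_j$ are summable in $k$, this is $O_*(m^{-1})$.
The remaining claims follow from (\ref{poin}) and A.2.
\end{proof}

The operators $\nabla_a$ are the partial derivatives in the local coordinates $(S_1,S_2)$, whose origin is $\tht$.
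Hence, for $F$ in any of the classes (with Assumption \ref{as:4} in the case of $\Sc$),
\begin{align}
F&=\sum_{l=0}^n\frac1{l!}S_{a_1}\cdots S_{a_l}(\nabla_{a_1}\cdots\nabla_{a_l}F)^\sim
+S_{a_1}\cdots S_{a_{n+1}}G_{a_1\cdots a_{n+1}},\label{tay}\\
\tilde F&=F-S_a\nabla_aF+\tfrac12S_aS_b\nabla_a\nabla_bF+S_{a_1}S_{a_2}S_{a_3}G^*_{a_1a_2a_3},\label{tay2}
\end{align}
with all $G,G^*$ in the same class.
Indeed, each remainder is in that class and vanishes to the stated order at $\tht$.
Apply Taylor's formula in $\theta$ with integral remainder, and substitute
\begin{equation}\label{lin}
\tht-\theta=\bar J^{-1}S(\theta),\qquad \bar J=-\int_0^1\dot S(\tht+x(\theta-\tht))\,dx .
\end{equation}
The inverse is bounded by (\ref{jac}).

We next describe $\rho$.
Suppose $\tau_0\le\epsilon_1$ for a sufficiently small constant $\epsilon_1$.
On $\Gc$, we have $|S_1(\tilde A,0)|\le C|T|$, and $\partial S_1/\partial A\le-c_1/2$ on $\BB$.
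So $A^\circ$ is the unique root with $(A^\circ,0)\in\BB$, and $|A^\circ-\tilde A|\le C|T|$.
By implicit differentiation, it belongs to the same classes as $\tht$.
Let bars denote averages of partial derivatives over the segment from $\tht$ to $(A^\circ,0)$.
Then
\begin{equation}\label{rho}
A^\circ-\tilde A=T\,\bar S_{1\tau}/\bar S_{1A},\qquad \rho=\bar t_A\,\bar S_{1\tau}/\bar S_{1A}-\bar t_\tau .
\end{equation}
Thus $\rho\in m^{1/2}\Fc$, and $\rho\in\Sc$ under Assumption \ref{as:4}.
By (\ref{dec}),
\begin{equation}\label{diff}
\MSE(\hat\eta_i)-\MSE(\tilde\eta_i)=E[(T\wedge0)^2\rho^2]+2E[(T\wedge0)\rho\,(\tilde t-t+\zeta)].
\end{equation}
If instead $\tau_0>\epsilon_1$, or more generally $\tau_0\ge m^{-1/2+c}$, the event $\{T\le m^{-3/4}\}$ is negligible, and so are the $M_k(\delta)$.
All claims about $\hat\eta_i$ then reduce to those about $\tilde\eta_i$.
We therefore assume $\tau_0\le\epsilon_1$ when treating $\hat\eta_i$.

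\begin{lem}\label{lem:4}
We have $c\le\sigma\le C$.
Put $Z=\sqrt m(T-\tau_0)/\sigma$.

{\rm(i)} Let $G\in\Rc$, and let $\varphi\in C^n(\mathbb R)$ and its first $n$ derivatives be bounded by a power of $m$.
Then $|E[\varphi^{(n)}(Z)G]|\le C_\epsilon m^\epsilon\sup|\varphi|$.

{\rm(ii)} Under Assumption \ref{as:4}, let $G\in\Sc$, and let $\phi$ be piecewise continuous with $|\phi(x)|\le1+x^2$.
Then
$$
|E[\phi(Z)G]-E[\phi(N)]E[G]|\le Cm^{-1/2}\bigl(\|G\|_2+\|\Dc_1G\|_2+\|\Dc_2G\|_2\bigr).
$$
\end{lem}

\begin{proof}
The upper bound on $\sigma$ is clear.
Let $S^0=S-(q_1,q_2)^\top/m$.
The second formula in (\ref{stein}) gives $E[S^0\,\Ic(-\psi)]=J\iota$ and $E[\Ic(\psi)^2]\le Cm$.
Hence $1=E[\iota^\top J^{-1}S^0\,\Ic(-\psi)]\le C\sigma$.

By (\ref{lin}) at $\theta_0$, $T-\tau_0=\kappa_aS_a$, where $(\kappa_1,\kappa_2)$ is the second row of $\bar J^{-1}$.
Put $\Upsilon=\sigma^{-2}\kappa_a\Dc_aT$, evaluated at $\theta_0$.
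Then (\ref{ibp}) gives
\begin{equation}\label{key}
E[\varphi'(Z)\Upsilon G]=E\bigl[\varphi(Z)\{ZG-\sigma^{-1}m^{-1/2}\Lc_a(\kappa_aG)\}\bigr].
\end{equation}
The function $\sum_jb_{aj}(\theta_0)d_jS_b(\theta)$ is in $\Rc$, and in $\Sc$ under Assumption \ref{as:4}.
It equals $\Dc_aS_b$ at $\theta_0$.
So (\ref{imp}) and the definition of $\Gc$ give, at $\theta_0$ and uniformly on $\Gc$,
\begin{equation}\label{ups}
\Dc_aT=(\Sigma J^{-\top}\iota)_a+O(m^{-1/4+\epsilon}),\qquad \Upsilon=1+O(m^{-1/4+\epsilon}).
\end{equation}
Under Assumption \ref{as:4}, both errors are $O_*(m^{-1/2})$ and $Z=O_*(1)$, by Lemma \ref{lem:3}(iii).

(i) By (\ref{ups}), $1/\Upsilon\in\Rc$.
By Lemma \ref{lem:3}(ii), $m^{-1/2}\Lc_a$ preserves the polynomials in $Z$ with coefficients in $\Rc$.
Apply (\ref{key}) $n$ times, each time with $G/\Upsilon$ in place of $G$.
This gives $E[\varphi^{(n)}(Z)G]=E[\varphi(Z)G_n]$ for such a polynomial $G_n$, and $G_n\prec1$.

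(ii) Let $\varphi(x)=e^{x^2/2}\int_{-\infty}^x\{\phi(r)-E\phi(N)\}e^{-r^2/2}dr$.
Then $\varphi'-x\varphi=\phi-E\phi(N)$, $|\varphi|\le C(1+|x|)$ and $|\varphi'|\le C(1+x^2)$.
The jumps of $\phi$ are harmless, since $dT\ne0$ on $\Gc$ by (\ref{ups}).
By (\ref{key}), the difference to be bounded equals
$$
E[\varphi'(Z)(1-\Upsilon)G]-\sigma^{-1}m^{-1/2}E[\varphi(Z)\Lc_a(\kappa_aG)].
$$
H\"older's inequality completes the proof.
\end{proof}

\app{A.6 \ Proofs of Theorems \ref{thm:1} and \ref{thm:2}}
For $G\in\Sc$, repeated use of (\ref{ibp}) gives
\begin{gather*}
E[S_aG]=m^{-1}E[\Lc_aG]=O(m^{-1}),\\
E[S_aS_bG]=m^{-1}E[G\,\Dc_aS_b]+m^{-1}E[S_b\Lc_aG]=m^{-1}E[G\,\Dc_aS_b]+O(m^{-2}).
\end{gather*}
In $E[S_{a_1}S_{a_2}S_{a_3}G]$, one use of (\ref{ibp}) leaves a factor $S$ in every term, so this mean is $O(m^{-2})$.
Inserting these in (\ref{tay2}), we obtain
\begin{equation}\label{plug}
E[\tilde F]=E[F]+m^{-1}E[\Bc F]+O(m^{-2}),\qquad F\in\Sc .
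\end{equation}
Take $F=(t-\eta_i^B)^2$.
Since $\Dc_a\zeta=0$, at $\theta_0$ we have $F=\zeta^2$ and $\Bc F=Q+2\zeta\Bc t$.
By (\ref{dec}) and (\ref{ibp}),
\begin{equation}\label{rep}
\MSE(\tilde\eta_i)=g(A_0)+m^{-1}E[Q+2\Cc\Bc t]+O(m^{-2}).
\end{equation}
Members of $\Sc$ exceed $m$ in absolute value only on a negligible event, so $\langle\cdot\rangle$ can be ignored.
Applying (\ref{plug}) to $g$ and to $Q+2\Cc\Bc t-\Bc g$, and comparing with (\ref{rep}), proves the bias bound of Theorem \ref{thm:2}.
The estimator is $g(A_0)+O_*(m^{-1/2})$, which gives the variance bound.

For (\ref{main1}), write $Q=\dot t^\top\hat\Omega\dot t$ with $\hat\Omega=\dot S^{-1}(\Dc_aS_b)_{a,b}\,\dot S^{-\top}$.
By Lemma \ref{lem:3}(iii), $\hat\Omega-\Omega$ is a linear combination of the centred entries of $\dot S$ and $(\Dc_aS_b)$, with bounded constant coefficients, plus $O_*(m^{-1})$.
The linear terms and $\dot t$ are defined on all of $\mathbb R^m$, and $\sum_j\|d_j(\dot t_a\dot t_b)\|_2=O(1)$.
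The covariance bound in (\ref{poin}) gives $E[Q]=\tr(\Omega\Gamma)+O(m^{-1})$.
Also $|E[\Cc\Bc t]|\le D_i\max_j|H_{ji}|\sum_j\|d_j\Bc t\|_1$, which bounds $\Lambda$.

For (\ref{main2}), we evaluate (\ref{diff}).
Since $\tau_0\ge0$, we have $|T\wedge0|\le|T-\tau_0|=O_*(m^{-1/2})$.
By (\ref{rho}) and (\ref{lin}),
$$
1\{T<0\}(\rho+u^\top\dot t)=O_*(m^{-1/2}),\qquad \tilde t-t=\dot t^\top J^{-1}S+O_*(m^{-1}).
$$
Also $T=\sigma m^{-1/2}(Z+\delta)$.
Lemma \ref{lem:4}(ii) applies to $\phi(x)=(x+\delta)^k1\{x+\delta<0\}$ for $k=0,1,2$, uniformly in $\delta\ge0$, and $E\phi(N)=(-1)^kM_k(\delta)$.
The case $k=2$ gives
$$
E[(T\wedge0)^2\rho^2]=m^{-1}\sigma^2M_2(\delta)\,u^\top\Gamma u+O(m^{-3/2}).
$$
Using (\ref{ibp}), (\ref{ups}) and the case $k=0$,
\begin{align*}
E[(T\wedge0)\rho(\tilde t-t)]
&=-m^{-1}E[1\{T<0\}(u^\top\dot t)(\dot t^\top J^{-1})_a\Dc_aT]+O(m^{-3/2})\\
&=-m^{-1}M_0(\delta)\,u^\top\Gamma\Omega\iota+O(m^{-3/2}).
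\end{align*}
Finally take $G=\zeta u^\top\dot t$.
Both $G$ and $\Dc_aG$ are $O_*(H_{ii}^{1/2})$, and $E[G]=E[\Cc(u^\top\dot t)]=\gamma$.
The case $k=1$ gives
$$
E[(T\wedge0)\rho\zeta]=\sigma m^{-1/2}M_1(\delta)\gamma+O(m^{-1}H_{ii}^{1/2}).
$$
Substitution in (\ref{diff}) proves (\ref{main2}).
\hfill$\Box$

\app{A.7 \ Proof of Theorem \ref{thm:3}}
{\it Bias for $\tilde\eta_i$.}
By (\ref{dec}) and (\ref{ibp}), $\MSE(\tilde\eta_i)=E[U]$.
For $F\in m\Rc$, apply (\ref{ibp}) to the factor $S_{a_1}$ in the terms $1\le l\le n$ of (\ref{tay}).
Since $S\prec m^{-1/2}$, we get
\begin{equation}\label{step}
E[F]=E[\tilde F]+m^{-1}E[\Kc F]+O(m^{-(n-1)/2+\epsilon}).
\end{equation}
By Lemma \ref{lem:3}(ii), $\Kc$ sends $\Fc$ into $\Rc$, and hence $\Rc$ into $m^{1/2}\Rc$.
Now $(\tilde t-t)^2\in m\Fc$, while $g$ and $\Cc(\tilde t-t)$ are in $\Rc$.
Therefore
\begin{equation}\label{size}
\tilde U\in\Rc,\qquad m^{-k}\Kc^kU\in m^{-(k-1)/2}\Rc\quad(k\ge1).
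\end{equation}
In particular, $\langle\cdot\rangle$ has no effect on $\Gc$.
Apply (\ref{step}) to $m^{-k}\Kc^kU$ for $k=0,\ldots,n-1$ and add.
The term left over is $m^{-n}E[\Kc^nU]$, which is $O(m^{-(n-1)/2+\epsilon})$ by (\ref{size}).

\medskip\noindent
{\it Variance for $\tilde\eta_i$.}
In $\{\Kc(\tilde t-t)^2\}^\sim$, the term $l=1$ vanishes identically, the terms $l\ge3$ vanish because $\tilde S=0$, and the term $l=2$ is $\tilde Q$.
By (\ref{imp}), $\{\Cc(\tilde t-t)\}^\sim=-(\nabla_at\;\Cc S_a)^\sim$.
Hence, uniformly on $\Gc$,
$$
\mse_n(\tilde\eta_i)=g(\tilde A)+m^{-1}\tilde Q-2(\nabla_at\;\Cc S_a)^\sim+O(m^{-1/2+\epsilon}).
$$
Every $F\in\Rc$ satisfies $\tilde F-F(\theta_0)\prec m^{-1/2}$.
As $\Cc S_a\in m^{-1/2}\Rc$, (\ref{conc2}) gives $(\Cc S_a)^\sim\prec m^{-1}$, so the third term is $\prec m^{-1/2}$.
Next, $m^{-1}Q=(m^{-1/2}\dot t)^\top\hat\Omega(m^{-1/2}\dot t)$ is in $\Rc$.
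At $\theta_0$, each of its three factors differs from a bounded constant by $\prec m^{-1/2}$, by (\ref{poin}), (\ref{conc}) and (\ref{conc2}).
Thus $\mse_n(\tilde\eta_i)$ differs from a constant by $\prec m^{-1/2}$.

\medskip\noindent
{\it Bias for $\hat\eta_i$.}
The moment conditions on $f_0$ imply $f_0(x)-x\wedge0=\Psi^{(n)}(x)$ for a compactly supported $\Psi\in C^n(\mathbb R)$.
Hence $f(T)-T\wedge0=\varphi^{(n)}(Z)$, where
$$
\varphi(x)=\sigma^{-n}m^{-(n+3)/4}\,\Psi\bigl(\sigma m^{1/4}(x+\delta)\bigr).
$$
Since $\rho(\tilde t-t+\zeta)\in m\Rc$, Lemma \ref{lem:4}(i) allows us to replace $T\wedge0$ by $f(T)$ in the last term of (\ref{diff}), with error $O(m^{-(n-1)/4+\epsilon})$.
By (\ref{ibp}),
\begin{equation}\label{last}
\MSE(\hat\eta_i)=\MSE(\tilde\eta_i)+E[(\hat\eta_i-\tilde\eta_i)^2]+E[U^*]+O(m^{-(n-1)/4+\epsilon}).
\end{equation}

Let $\Rc^*$ consist of the sums of boundedly many members of $\Rc$, each multiplied by $f(T)$ or by $f_0^{(l)}(m^{3/4}T)$ for some fixed $l\ge1$.
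These multipliers are bounded and do not depend on $\theta$.
So they factor out of (\ref{tay}), and (\ref{step}) holds for $F\in m\Rc^*$.
As $\Dc_aT\in\Rc$, applying $\Dc_a$ to a multiplier costs at most a factor $m^{3/4}$.
Thus $m^{-1}\Kc$ sends $\Rc^*$ into $m^{-1/4}\Rc^*$.

The second term of $U^*$ is $2f(T)\Cc\rho+2f'(T)\rho\,\Cc T$, which is in $\Rc^*$.
The first term is $f(T)$ times a member of $m\Fc$ that vanishes at $\tht$.
Because $f'(T)=f_0'(m^{3/4}T)$, the map $m^{-1}\Kc$ sends this term into $\Rc^*$.
Therefore
$$
(U^*)^\sim\in\Rc^*,\qquad m^{-k}\Kc^kU^*\in m^{-(k-1)/4}\Rc^*\quad(k\ge1).
$$
Again $\langle\cdot\rangle$ has no effect on $\Gc$.
Summing (\ref{step}) as before gives
$$
E[U^*]=\sum_{k=0}^{n-1}m^{-k}E[(\Kc^kU^*)^\sim]+O(m^{-(n-1)/4+\epsilon}).
$$
Together with (\ref{last}), this proves the second bias bound.

\medskip\noindent
{\it Variance for $\hat\eta_i$.}
The case $\tau_0\ge m^{-1/2+c}$ was reduced to $\tilde\eta_i$ in A.5.
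Under Assumption \ref{as:4}, Lemma \ref{lem:3}(iii) gives $U^*=f(T)G_1+m^{-1}f'(T)G_2$ with $G_1,G_2\in\Sc$.
Since $|f(T)|\le|T\wedge0|+Cm^{-3/4}$, we have $(U^*)^\sim=O_*(m^{-1/2})$.
The preceding count, with $\Sc$ in place of $\Rc$, shows that the terms with $k\ge1$ are $O_*(m^{-1})$.
So is $(\hat\eta_i-\tilde\eta_i)^2$.
Hence the two MSE estimators differ by $O_*(m^{-1/2})$.
\hfill$\Box$

\app{A.8 \ Proof of Proposition \ref{prp:3}}
(i) A solution either has $\lambda=0$ or is a zero of $m^{-1}(\sum_j\xi_j-\psi^\top Pz)$.
At $\theta_0$, this function has mean $m^{-1}\sum_jH_{jj}\alpha_j\ge cp/m$ and variance $O(m^{-1})$, by Lemma \ref{lem:1} and A.4.
The argument for (\ref{conc}) shows that its gradient in $\theta$ is bounded on $\Theta$ by a constant, with probability tending to one.
The mean value theorem and $|\lambda^2-\lambda_0^2|\le C|\lambda-\lambda_0|$ give the claim.

(ii) Write $V_0=A_0+D$.
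Here $\psi_j=w_j^3/6$ and $\xi_j=w_j^2/2$.
Up to $O(m^{-1})$,
$$
J=\Sigma=\begin{pmatrix}1/(2V_0^2)&-1/2\\-1/2&7V_0^2/6\end{pmatrix},\qquad
\sigma^2=\frac3{2V_0^2},\qquad u=(V_0^2,1)^\top,\qquad \gamma=0 .
$$
To the same order, $\Omega=\diag(2V_0^2,0)+\sigma^2uu^\top$, $\Gamma_{11}=D^2/V_0^3$ and
$$
u^\top\Gamma u=E\Bigl[\Bigl(Dw_i+\frac{A_0w_i^3}{6V_0}\Bigr)^2\Bigr]=V_0\bigl(D^2+A_0D+\tfrac5{12}A_0^2\bigr).
$$
Since $M_0(0)=M_2(0)=1/2$, Theorem \ref{thm:1} gives
$$
\MSE(\hat\eta_i)=g+\frac{2D^2}{V_0m}+\frac{\sigma^2u^\top\Gamma u}{2m}+O(m^{-3/2}).
$$
For known $\lambda$, the MSE is $g+2D^2/(V_0m)+o(m^{-1})$ (Datta and Lahiri, 2000).
This proves the first formula.

Let $\hat A$ be the estimate of $A$ used in $\hat\eta_i$, and let $g_1(A)=AD/(A+D)$.
The estimator of SK is $2g_1(\hat A)-E^*[g_1(\hat A^*)]$ plus four further terms, where stars refer to resampling from the fitted model.
Two of these are plug-in terms of order $m^{-1}$.
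The other two are bootstrap second moments of differences among the best predictor and the EBLUPs with known and estimated $\lambda$.
These differences have mean square $O(m^{-1})$, uniformly for bounded $\beta$ and $\theta$ near $\theta_0$ with $\tau\ge0$.
The fitted parameters lie in such a set outside a negligible event.
That event contributes negligibly, because $|\log y_j^*|\le\max_k|\log y_k|+|v_j^*+\varepsilon_j^*|$ bounds the $L^2$ norm of the estimator by a power of $m$.
So the four terms have mean $O(m^{-1})$.

By (\ref{plug}), (\ref{rho}) and Lemma \ref{lem:4}(ii), uniformly over true parameters in the same set,
$$
E[g_1(\hat A)]-g_1(A_0)=m^{-1/2}g_1'(A_0)\,u_1\sigma M_1(\delta)+O(m^{-1}).
$$
Apply this at the true parameter and at the fitted one.
In this design, $u_1$ and $\sigma$ are continuous functions of the parameters up to $O(m^{-1})$.
The fitted value of $\delta$ converges in law to $N\vee0$ by Lemma \ref{lem:4}(ii).
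By bounded convergence, $\sqrt m$ times the bias tends to
$$
\frac{D^2}{V_0}\sqrt{\frac32}\,\bigl\{M_1(0)-E[M_1(N\vee0)]\bigr\}.
$$
With $\Phi$ the standard normal distribution function, $M_1(x)=\Phi'(x)-x\Phi(-x)$.
So $M_1(0)=1/\sqrt{2\pi}$, and integration by parts gives $E[M_1(N\vee0)]=2\int_0^\infty\Phi'(x)^2dx=1/(2\sqrt\pi)$.
This proves the second formula.
\hfill$\Box$

\end{document}
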